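# A Harnack inequality and the Abadie constraint qualification for error bounds of monotone inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\Sigma$ be the set of zeros of a maximal monotone operator on a Hilbert space. We prove that the modulus of the local error bound satisfies a sharp Harnack inequality on the relative interior of $\Sigma$. In finite dimensions we obtain a one-point test that needs no smoothness, polyhedrality or uniqueness of solutions. If the Abadie constraint qualification holds at one relative interior solution, then a Lipschitz error bound holds at all of them, with a modulus given by a first-order formula. If it fails there, no solution has such a bound. For optimality systems of convex programs with polyhedral $\Sigma$, the qualification at all nearby solutions characterizes the error bound at boundary solutions as well, and neither hypothesis can be dropped. Finally, in finite dimensions, the qualification at the limit point alone forces linear convergence of the proximal point and cyclic projection methods, whether or not an error bound holds.

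**Keywords** Error bounds · Monotone inclusion · Abadie constraint qualification · Metric subregularity · Harnack inequality · Linear convergence

**Mathematics Subject Classification (2020)** 90C31 · 47H05 · 49J53 · 90C25

## 1 Introduction

This paper asks when an error bound can be read off from the linearization of a problem whose solutions are not isolated. Let $X$ be a real Hilbert space and consider the inclusion

$$0\in G(x),\qquad\text{where } G\colon X\rightrightarrows X \text{ is maximal monotone.}\tag{1}$$

This model covers convex minimization, the Karush–Kuhn–Tucker (KKT) systems of convex programs, monotone variational inequalities, and fixed point problems for nonexpansive mappings. Its solution set $\Sigma=G^{-1}(0)$ is closed and convex, and we always suppose that it is nonempty.

The inclusion has a *local error bound* at $x\in\Sigma$ if, for some $\alpha>0$,

$$\alpha\operatorname{dist}(z\mid\Sigma)\le \operatorname{dist}(0\mid G(z))\quad\text{for all } z \text{ near } x.\tag{2}$$

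Other names for this property are metric subregularity of $G$ and calmness of $G^{-1}$ [12]. It holds exactly when the *modulus*

$$\alpha(x)=\liminf_{z\to x,\ z\notin\Sigma}\frac{\operatorname{dist}(0\mid G(z))}{\operatorname{dist}(z\mid\Sigma)}\in[0,\infty]$$

is positive.

To linearize (1) at $x\in\Sigma$, let $D(x)$ be the contingent cone to the graph of $G$ at $(x,0)$. Thus $(d,v)\in D(x)$ means that $t_kv_k\in G(x+t_kd_k)$ for some $t_k\downarrow0$ and $(d_k,v_k)\to(d,v)$. The solutions of the linearized inclusion form the cone

$$L(x)=\{d\mid (d,0)\in D(x)\},$$

which contains the tangent cone $T_\Sigma(x)$. We say that the *Abadie constraint qualification* (ACQ) holds at $x$ if

$$L(x)=T_\Sigma(x).\tag{3}$$

Our starting point is the work of Burke and Deng [9] on convex inclusions $h(x)\in C$, where $C$ is closed and convex and $h$ is differentiable and concave with respect to the recession cone of $C$. In finite dimensions these are instances of (1), and (3) becomes the classical condition of Abadie [1] (Remark 3). Burke and Deng characterize the error bound by the dual form of that condition together with a uniform bound on multipliers. For polyhedral $C$ they show that the second requirement is automatic, which recovers a theorem of Li [20]. Smooth cones $C$ are treated in [14]. These arguments use the convexity of the residual, and the residual in (2) is in general not convex.

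At an isolated solution, (2) is equivalent to $L(x)=\{0\}$ in finite dimensions. This is the Levy–Rockafellar criterion [12, 19]. At non-isolated solutions of general set-valued inclusions, Gfrerer [13] gives point-based sufficient conditions. The other results known to us rely on special structure:

- Robinson [24] proves (2) for polyhedral mappings.
- Izmailov, Kurennoy and Solodov [16] characterize (2) for strictly differentiable equations by (3) together with Clarke regularity of $\Sigma$. This is the result closest in form to ours. See [17] for complementarity systems.
- Bonnans and Ioffe [7] characterize quadratic growth for smooth convex programs with multiple solutions.
- For KKT systems with an isolated primal solution, error bounds are tied to noncritical multipliers [15], under additional hypotheses in the nonpolyhedral case [23, 29].
- For conic programs with non-unique solutions, sufficient conditions for quadratic growth or for (2) come from strict complementarity or bounded linear regularity [10, 11, 18].

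We show that on the relative interior of $\Sigma$ monotonicity can replace all such structure. The basic fact is a Harnack inequality (Theorem 1). For relative interior solutions $x$ and $y$,

$$\alpha(y)\le\big(\sqrt R+\sqrt{R-1}\big)^2\alpha(x),$$

where $\log R$ is the distance from $x$ to $y$ in Hilbert's projective metric on $\Sigma$. The constant depends on $G$ only through $\Sigma$, and it is best possible. Hölder error bounds propagate between such solutions with no loss of exponent.

In finite dimensions the same argument gives our main result, Theorem 3. The ACQ at a single relative interior solution is equivalent to the error bound at all of them, and also to the existence of any solution with an error bound. When $\Sigma$ is a singleton, this is the Levy–Rockafellar criterion.

Section 2 contains the lemma that drives these results. Section 3 begins with the Harnack inequality and a global estimate. The one-point test is proved in Sect. 3.1. Section 3.2 extends it to boundary solutions for KKT systems with a polyhedral solution set. We also show there that, for general $G$, the cones $D(x)$, $x\in\Sigma$, do not determine whether (2) holds at a boundary solution. Section 3.3 shows that the ACQ gives linear convergence even at such solutions.

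The notation is mostly that of [9, 25]. The closed unit ball is $\mathbb B$, and $\operatorname{dist}(z\mid\emptyset)=\inf\emptyset=\infty$. For a closed convex set $C$, the projection, normal cone and indicator function are $P_C$, $N_C$ and $\psi_C$. We write $M$ for the closed linear span of $\Sigma-\Sigma$, and $\operatorname{aff}\Sigma=\Sigma+M$. The relative interior $\operatorname{ri}\Sigma$ is the interior of $\Sigma$ in $\operatorname{aff}\Sigma$. It is dense in $\Sigma$ when $X$ is finite-dimensional. Standard facts about monotone operators can be found in [5]. We use Minty's theorem [22] repeatedly: $G+\mu I$ is surjective for every $\mu>0$.

## 2 Linked solutions

**Definition 1** Two points $x,y\in\Sigma$ are *linked* if there are $a,b>0$ with

$$x-a(y-x)\in\Sigma\quad\text{and}\quad y+b(y-x)\in\Sigma.\tag{4}$$

For such $a$ and $b$ put $A=1+1/a$ and $B=1+1/b$. The infimum of $AB$ over all pairs satisfying (4) is denoted by $R(x,y)$.

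The number $R(x,y)=R(y,x)$ is the cross-ratio of $x$, $y$ and the endpoints of the chord of $\Sigma$ through them. Any two points of $\operatorname{ri}\Sigma$ are linked. If $x\in\operatorname{ri}\Sigma$ and $y\to x$ in $\Sigma$, then (4) holds with $a=b\to\infty$, so that $A,B\to1$. In finite dimensions, two points are linked exactly when they lie in the relative interior of the same face of $\Sigma$.

Linked points have the same tangent cone. Indeed, (4) gives $x=\lambda y+(1-\lambda)q$ with $q\in\Sigma$ and $0<\lambda<1$. Hence $\lambda(\Sigma-y)\subset\Sigma-x$, and the roles of $x$ and $y$ can be exchanged.

The next lemma moves a point of the graph of $G$ from one solution to a linked one.

**Lemma 1** *Let $x,y\in\Sigma$ satisfy (4), let $v\in G(x+\xi)$, and let $\mu>0$. Then there is $e\in X$ such that*

$$\frac{v+\mu e}{B}\in G\Big(y+\frac{\xi-e}{B}\Big)\qquad\text{and}\qquad \mu\|e\|^2\le(AB-1)\langle v,\xi\rangle.\tag{5}$$

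*Proof* By Minty's theorem there are $\eta\in X$ and $w\in G(y+\eta)$ with $w+\mu\eta=(v+\mu\xi)/B$. Put $e=\xi-B\eta$. Then $Bw=v+\mu e$, which is the inclusion in (5).

Let $u=y-x$. Since $x-au$ and $y+bu$ are zeros of $G$, monotonicity gives

$$\langle v,\xi+au\rangle\ge0,\qquad\langle w,\eta-bu\rangle\ge0,\qquad\langle w-v,u+\eta-\xi\rangle\ge0.$$

Add these inequalities with weights $1/a$, $1/b$ and $1$. The terms containing $u$ cancel, leaving

$$\langle w,\xi\rangle+\langle v,\eta\rangle\le A\langle v,\xi\rangle+B\langle w,\eta\rangle.$$

Consequently

$$\begin{aligned}-\mu\|e\|^2&=\langle Bw-v,B\eta-\xi\rangle\\&=B\big(B\langle w,\eta\rangle-\langle w,\xi\rangle-\langle v,\eta\rangle\big)+\langle v,\xi\rangle\ \ge\ -(AB-1)\langle v,\xi\rangle.\qquad\square\end{aligned}$$

*Remark 1* Using Minty's theorem to pass from an approximate point of the graph to an exact one is the Brøndsted–Rockafellar argument for enlargements of monotone operators (see [8]). The additional ingredient here is the cancellation of $u$. It makes the error proportional to $\langle v,\xi\rangle$, however far apart $x$ and $y$ are.

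The first-order counterpart of $\alpha(x)$ is

$$\nu(x)=\inf\{\|v\|\mid (d,v)\in D(x),\ d\in N_\Sigma(x),\ \|d\|=1\}.$$

**Lemma 2** *Let $x\in\Sigma$.*

1. *One has $\alpha(x)\le\nu(x)$.*
2. *If $\alpha(x)>0$, then the ACQ holds at every solution near $x$.*
3. *If $X$ is finite-dimensional, then $\nu(x)>0$ if and only if $L(x)\cap N_\Sigma(x)=\{0\}$. In particular, the ACQ at $x$ implies $\nu(x)>0$.*

*Proof* 1. Let $(d,v)\in D(x)$ with $d$ a unit normal, and take $t_k,d_k,v_k$ as in the definition of $D(x)$. Then $\operatorname{dist}(x+t_kd_k\mid\Sigma)\ge t_k\langle d_k,d\rangle$, so $\alpha(x)\le\|v\|$.

2. Inequality (2) holds around every solution $y$ near $x$. If $d\in L(y)$, it gives $\operatorname{dist}(y+t_kd_k\mid\Sigma)=o(t_k)$, so $d\in T_\Sigma(y)$.

3. This holds because $D(x)$ is closed, the unit sphere is compact, and $T_\Sigma(x)\cap N_\Sigma(x)=\{0\}$. $\square$

## 3 Error bounds for monotone inclusions

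Let $\varphi\colon(0,\infty)\to(0,\infty)$ be nondecreasing. We say that the *$\varphi$-error bound* holds on a set $U$ if

$$\varphi(\operatorname{dist}(z\mid\Sigma))\le\operatorname{dist}(0\mid G(z))\quad\text{for all } z\in U\setminus\Sigma.$$

When $\varphi(t)=ct^p$ we speak of an error bound of *order* $p$.

Call $\Sigma$ *conical at* $x$ if $x+(T_\Sigma(x)\cap\epsilon\mathbb B)\subset\Sigma$ for some $\epsilon>0$. This holds at every point of $\operatorname{ri}\Sigma$, and at every point of $\Sigma$ when $\Sigma$ is polyhedral.

**Theorem 1** *Let $x,y\in\Sigma$ satisfy (4), and put $R=R(x,y)$.*

1. *One has $L(x)=L(y)$. Hence the ACQ holds at $x$ if and only if it holds at $y$.*
2. *If $\Sigma$ is conical at $x$, then*
$$\alpha(y)\le\big(\sqrt R+\sqrt{R-1}\big)^2\alpha(x).\tag{6}$$
3. *If $\Sigma$ is conical at $x$ and the $\varphi$-error bound holds near $y$, then the $\tilde\varphi$-error bound holds near $x$, where $\tilde\varphi(t)=\frac1{4A}\varphi\big(\frac t{2B}\big)$.*

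*Proof* Let $d\in L(x)$, so that $t_kv_k\in G(x+t_kd_k)$ with $t_k\downarrow0$, $d_k\to d$ and $v_k\to0$. Apply Lemma 1 to these points with $\mu=1$. The resulting vectors satisfy $\|e_k\|^2\le(AB-1)t_k^2\langle v_k,d_k\rangle=o(t_k^2)$. The inclusion in (5) then shows that $(d/B,0)\in D(y)$. Thus $L(x)\subset L(y)$, and Part 1 follows by symmetry.

For Parts 2 and 3, let $K=T_\Sigma(x)=T_\Sigma(y)$ and choose $\epsilon>0$ with $x+(K\cap\epsilon\mathbb B)\subset\Sigma$. Take $z=x+\xi\notin\Sigma$ with $\sigma:=\|\xi\|/\epsilon\le1/2$, and take $v\in G(z)$. Note that $v\ne0$.

Put $m=P_K\xi$. Since $\|m\|\le\|\xi\|$, both $x+m$ and $x+m/\sigma$ belong to $\Sigma$. Since also $\Sigma\subset x+K$, we have

$$t:=\operatorname{dist}(z\mid\Sigma)=\operatorname{dist}(\xi\mid K)=\|\xi-m\|.$$

Monotonicity gives $\langle v,\xi-m/\sigma\rangle\ge0$. Therefore

$$(1-\sigma)\langle v,\xi\rangle\le\langle v,\xi-m\rangle\le t\|v\|.$$

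Set

$$\delta=\frac{AB-1}{1-\sigma},\qquad s=\sqrt\delta+\sqrt{1+\delta},\qquad\mu=\frac{s^2\|v\|}{t}.$$

The vector $e$ of Lemma 1 satisfies $\mu\|e\|^2\le\delta t\|v\|$. Hence $\|e\|\le t\sqrt\delta/s$ and $\mu\|e\|\le s\sqrt\delta\,\|v\|$.

Put $z'=y+(\xi-e)/B$ and $v'=(v+\mu e)/B\in G(z')$. Then $\|z'-y\|\le2\|\xi\|$. Using $\Sigma\subset y+K$ and the identities $s-\sqrt\delta=\sqrt{1+\delta}$ and $1+s\sqrt\delta=s\sqrt{1+\delta}$, we obtain

$$\operatorname{dist}(z'\mid\Sigma)\ge\frac{t-\|e\|}{B}\ge\frac{\sqrt{1+\delta}}{Bs}\,t,\qquad\|v'\|\le\frac{s\sqrt{1+\delta}}{B}\,\|v\|.\tag{7}$$

In particular $z'\notin\Sigma$ and $\|v'\|/\operatorname{dist}(z'\mid\Sigma)\le s^2\|v\|/t$.

To prove Part 2 we may assume $\alpha(x)<\infty$. Let $z\to x$ along a sequence with $\|v\|/t\to\alpha(x)$. Then $z'\to y$ and $\delta\to AB-1$, so $\alpha(y)\le(\sqrt{AB}+\sqrt{AB-1})^2\alpha(x)$. Taking the infimum over $a$ and $b$ gives (6).

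For Part 3, note that $s\le2\sqrt{1+\delta}$ and $1+\delta\le2AB$. By (7), $\operatorname{dist}(z'\mid\Sigma)\ge t/(2B)$ and $\|v'\|\le4A\|v\|$. For $z$ near $x$ the $\varphi$-error bound applies at $z'$, and it yields $\varphi(t/(2B))\le4A\|v\|$. $\square$

*Remark 2* On $\operatorname{ri}\Sigma$, therefore, the modulus is identically $0$, identically $\infty$, or finite and positive with

$$(\alpha(x)+\alpha(y))^2\le4R(x,y)\,\alpha(x)\alpha(y).$$

When $G=\partial f$, growth of $f$ passes between linked minimizers by a direct use of convexity. A general monotone operator offers no such function. Without monotonicity the conclusion is false: the mapping $(s,\tau)\mapsto(0,(s^2+\tau^2)\tau)$ vanishes exactly on the $s$-axis, and it has an error bound at every zero except the origin.

The constant in (6) becomes large near the relative boundary of $\Sigma$. Even so, an error bound near one relative interior solution controls the distance to $\operatorname{aff}\Sigma$ on the whole space.

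**Theorem 2** *Let $x\in\Sigma$ and $r>0$ satisfy $x+(M\cap r\mathbb B)\subset\Sigma$, and suppose that the $\varphi$-error bound holds on $x+r\mathbb B$. For $z\notin\operatorname{aff}\Sigma$ put $t=\operatorname{dist}(z\mid\operatorname{aff}\Sigma)$ and $\rho=\|z-x\|$. Then*

$$\operatorname{dist}(0\mid G(z))\ge\frac{t}{4\rho}\,\varphi\Big(\frac{rt}{2(r+\rho)}\Big).$$

*In particular, an error bound of order $p$ near one point of $\operatorname{ri}\Sigma$ implies that, on each bounded set, $c\operatorname{dist}(z\mid\operatorname{aff}\Sigma)^{p+1}\le\operatorname{dist}(0\mid G(z))$ for some $c>0$.*

*Proof* Write $z-x=m+td$ with $m\in M$ and $d$ a unit vector in $M^\perp$. Put $s=rt/(r+\rho)\le\min\{r,\rho\}$ and $\mu=2\varphi(s/2)/s$. By Minty's theorem there are $\eta$ and $w\in G(x+\eta)$ with $\eta+w/\mu=sd$. Since $\langle w,\eta\rangle\ge0$, we have $\|\eta\|\le s$.

We claim that $\|w\|\ge\mu s/2$. Otherwise $\operatorname{dist}(x+\eta\mid\Sigma)\ge\langle\eta,d\rangle>s/2$, and the error bound gives $\|w\|\ge\varphi(s/2)=\mu s/2$, a contradiction.

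The point $x-(r/\rho)m$ lies in $\Sigma$, so $\langle w,m\rangle\ge-(\rho/r)\langle w,\eta\rangle$. For $v\in G(z)$, monotonicity and the identity $1+\rho/r=t/s$ now give

$$\begin{aligned}2\rho\|v\|&\ge\langle v,z-x-\eta\rangle\ge\langle w,m+td-\eta\rangle\\&\ge\frac ts\langle w,sd-\eta\rangle=\frac{t\|w\|^2}{s\mu}\ge\frac t2\,\varphi(s/2).\qquad\square\end{aligned}$$

### 3.1 The Abadie CQ at relative interior solutions

From here on $X$ is finite-dimensional.

**Theorem 3** *For every maximal monotone operator $G$ on $X$ with $\Sigma\neq\emptyset$,*

$$\alpha(x)=\nu(x)=\inf\{\|v\|\mid(d,v)\in D(x),\ d\in M^\perp,\ \|d\|=1\}\quad\text{for all }x\in\operatorname{ri}\Sigma.\tag{8}$$

*Moreover, the following statements are equivalent.*

1. *The inclusion (1) has a local error bound at some point of $\Sigma$.*
2. *The ACQ holds at some point of $\operatorname{ri}\Sigma$.*
3. *The ACQ holds at every point of $\operatorname{ri}\Sigma$.*
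4. *The inclusion (1) has a local error bound at every point of $\operatorname{ri}\Sigma$.*

*Proof* Let $x\in\operatorname{ri}\Sigma$, so that $N_\Sigma(x)=M^\perp$. By Lemma 2, (8) follows once we show that $\nu(x)\le\alpha(x)$ when $\alpha(x)<\infty$.

Choose $z_k\to x$ and $v_k\in G(z_k)$ with $t_k=\operatorname{dist}(z_k\mid\Sigma)>0$ and $\|v_k\|/t_k\to\alpha(x)$. Write $z_k=y_k+\xi_k$ with $y_k=P_\Sigma z_k$. Since $y_k\to x$, for large $k$ we have $y_k\in\operatorname{ri}\Sigma$, and so $\xi_k\in M^\perp$. Passing to a subsequence, we may assume that $(\xi_k,v_k)/t_k\to(d,v)$. Then $d$ is a unit vector in $M^\perp$ and $\|v\|=\alpha(x)$.

This does not yet place $(d,v)$ in $D(x)$, because $\|y_k-x\|$ may be much larger than $t_k$. Apply Lemma 1 to the pair $(y_k,x)$, with $\mu=1$ and with constants $A_k,B_k\to1$. It gives vectors $e_k$ such that

$$\frac{v_k+e_k}{B_k}\in G\Big(x+\frac{\xi_k-e_k}{B_k}\Big),\qquad\|e_k\|^2\le(A_kB_k-1)\,t_k\|v_k\|=o(t_k^2).$$

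Hence $(d,v)\in D(x)$, and (8) is proved.

Statement 1 implies 2 by Part 2 of Lemma 2 and the density of $\operatorname{ri}\Sigma$. Statement 2 implies 3 by Part 1 of Theorem 1. Statement 3 implies 4 by (8) and Part 3 of Lemma 2. Finally, 4 implies 1 because $\operatorname{ri}\Sigma\ne\emptyset$. $\square$

Since $T_\Sigma(x)=M\subset L(x)$ on $\operatorname{ri}\Sigma$, the test is a dimension count:

$$\dim\operatorname{span}L(x)=\dim\Sigma.$$

When $\Sigma$ has interior points, all four statements hold trivially.

*Remark 3* Let $h(x)\in C$ be a feasible convex inclusion between Euclidean spaces in the sense of [9], with $h$ continuously differentiable. The function $\frac12\operatorname{dist}(h(\cdot)\mid C)^2$ is convex [9, Lemma 2]. Let $G$ be its gradient. By [2, Theorem 3.3], (2) is equivalent to quadratic growth of this function, that is, to the local error bound of [9]. For $c\in C$ one has [28]

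$$(I-P_C)(c+w)=P_{N_C(c)}w+o(\|w\|).\tag{9}$$

So $D(x)$ is the graph of $d\mapsto h'(x)^*P_{N_C(h(x))}(h'(x)d)$. Taking the inner product with $d$ shows that $L(x)=h'(x)^{-1}T_C(h(x))$. Thus (3) is the primal form of the ACQ in [9].

We next specialize to convex programs. Let $X=X_1\times X_2$, and let $\Phi$ be a closed proper convex function on $X$. The *KKT operator* of the problem of minimizing $\Phi(\cdot,0)$ is

$$G(x,y)=\{(p,u)\mid(p,y)\in\partial\Phi(x,u)\}.\tag{10}$$

Exchanging $u$ and $y$ does not change the monotonicity inequality, so $G$ inherits maximal monotonicity from $\partial\Phi$. The case $X_2=\{0\}$ gives all subdifferentials.

**Corollary 1** *Let $C\subset\mathbb R^m$ be any nonempty closed convex set. Let $f\colon\mathbb R^n\to\mathbb R$ be convex, let $h\colon\mathbb R^n\to\mathbb R^m$ be concave with respect to the recession cone of $C$, and let both be twice continuously differentiable. Denote by $\Sigma(p,u)$ the set of solutions $(x,y)$ of*

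$$\nabla f(x)+h'(x)^*y=p,\qquad y\in N_C(h(x)+u).$$

*Put $\Sigma=\Sigma(0,0)$, take any $(x,y)\in\operatorname{ri}\Sigma$, and let $H$ be the Hessian of $f+\langle y,h\rangle$ at $x$. If all solutions $(\xi,\eta)$ of*

$$H\xi+h'(x)^*\eta=0,\qquad(h'(x)\xi,\eta)\in T_{\operatorname{gph}N_C}(h(x),y)\tag{11}$$

*lie in $M$, then $\Sigma(\cdot,\cdot)$ is calm at $(0,0)$ for every point of $\operatorname{ri}\Sigma$. Otherwise it is calm at $(0,0)$ for no point of $\Sigma$. Here $T_{\operatorname{gph}N_C}$ denotes the contingent cone.*

*Proof* The function $\Phi(x,u)=f(x)+\psi_C(h(x)+u)$ is closed and proper, and it is convex by the concavity of $h$. Since $(x,u)\mapsto(x,h(x)+u)$ is a diffeomorphism, the chain rule shows that the operator (10) satisfies $G^{-1}(p,u)=\Sigma(p,u)$. Its graph is the image of $\mathbb R^n\times\operatorname{gph}N_C$ under the $C^1$ embedding

$$(x,c,y)\mapsto\big(x,\ y,\ \nabla f(x)+h'(x)^*y,\ c-h(x)\big).$$

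Hence $L(x,y)$ is the solution set of (11), and Theorem 3 applies. $\square$

Corollary 1 requires no Slater point, no strict complementarity and no second-order regularity of $C$. The next two examples show that Theorems 1 and 2 are sharp.

*Example 1* (Equality in (6)) Fix $a,b>0$, define $A,B$ as in Definition 1, and put $\Theta=(\sqrt{AB}+\sqrt{AB-1})^2$. Then $(1+\Theta)^2=4AB\Theta$. In $\mathbb R^2\times\mathbb R^2$ consider the points

$$\big((s,0),(0,0)\big),\qquad\big((0,\xi),(-\xi^2/a,\ \xi)\big),\qquad\big((1,\eta),(\Theta\eta^2/b,\ \Theta\eta)\big),$$

where $s\in[-a,1+b]$ and $\xi,\eta\in\mathbb R$. Each of the three families is monotone. The monotonicity products between different families are

$$\xi^2\Big(1+\frac sa\Big),\qquad\Theta\eta^2\Big(1+\frac{1-s}b\Big),\qquad A\xi^2-(1+\Theta)\xi\eta+B\Theta\eta^2,$$

and all are nonnegative. Let $G$ be a maximal monotone extension of this set.

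If $(s,\tau)$ is a zero of $G$, then $\xi^2(1+s/a)\ge\xi\tau$ for all $\xi$. This forces $\tau=0$ and $s\ge-a$. The third family gives $s\le1+b$ in the same way. So $\Sigma=[-a,1+b]\times\{0\}$, and $R(x,y)=AB$ for $x=(0,0)$ and $y=(1,0)$.

The cone $D(x)$ is monotone, and it contains $((s,0),(0,0))$ and $((0,\xi),(0,\xi))$ for all real $s$ and $\xi$. Hence every $(d,v)\in D(x)$ has $v=(0,d_2)$, and (8) gives $\alpha(x)=1$. Likewise $\alpha(y)=\Theta$.

*Example 2* (The exponent $p+1$) Let $p\ge1$. The KKT operator for minimizing the zero function subject to $|x|^{p+1}\le0$ on $\mathbb R$ is

$$G(x,y)=\big((p+1)\,y\,|x|^{p}\operatorname{sgn}x,\ -|x|^{p+1}\big)+N_{\mathbb R\times\mathbb R_+}(x,y).$$

Here $\Sigma=\{0\}\times\mathbb R_+$, and an error bound of order $p$ holds near $(0,y)$ for every $y>0$. On the other hand, $\operatorname{dist}(0\mid G(x,0))=|x|^{p+1}$. So the exponent in Theorem 2 cannot be lowered.

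### 3.2 The Abadie CQ at boundary solutions

Example 2 with $p=1$ shows that an error bound on $\operatorname{ri}\Sigma$ need not extend to the relative boundary. For KKT operators we can say exactly when it does, provided that $\Sigma$ is polyhedral. The conclusion has the same form as Li's theorem [20], [9, Theorem 3]. The hypotheses differ: polyhedrality is imposed on the solution set, and the data need not be smooth.

**Theorem 4** *Let $G$ be the KKT operator (10) of a closed proper convex function, and suppose that $\Sigma$ is polyhedral. For $\bar z\in\Sigma$ the following statements are equivalent.*

1. *The inclusion (1) has a local error bound at $\bar z$.*
2. *The ACQ holds at every solution near $\bar z$.*
3. *Each of the finitely many faces of $\Sigma$ containing $\bar z$ has a relative interior point at which the ACQ holds.*

*Proof* The faces whose relative interiors meet a sufficiently small neighborhood of $\bar z$ are exactly those containing $\bar z$. So 2 and 3 are equivalent by Part 1 of Theorem 1. Lemma 2 shows that 1 implies 2. It remains to prove the converse.

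We have $\Phi(x,0)+\Phi^*(0,y)\ge0$, with equality exactly when $(x,y)\in\Sigma$. Therefore $\Sigma=\Sigma_1\times\Sigma_2$, where $\Sigma_1=\arg\min\Phi(\cdot,0)$ and $\Sigma_2=\arg\min\Phi^*(0,\cdot)$. Add a constant to $\Phi$ so that both minimum values are zero. For each $y\in\Sigma_2$ the convex function

$$g_y(x,u)=\Phi(x,u)-\langle y,u\rangle$$

is then nonnegative and vanishes on $\Sigma_1\times\{0\}$.

Suppose that statement 1 fails at $\bar z=(\bar x,\bar y)$. Then there are $(x_k,y_k)\to\bar z$ and $(p_k,u_k)\in G(x_k,y_k)$ with

$$t_k=\operatorname{dist}((x_k,y_k)\mid\Sigma)>0,\qquad\|(p_k,u_k)\|=o(t_k).$$

Let $(\hat x_k,\hat y_k)=P_\Sigma(x_k,y_k)$ and $\xi_k=x_k-\hat x_k$. Replacing $\Phi$ by $(y,p)\mapsto\Phi^*(p,y)$ merely exchanges the two factors in (10). After passing to a subsequence, we may therefore assume that $\xi_k/t_k\to d\ne0$. We may also assume that all $\hat x_k$ lie in the relative interior of one face $E$ of $\Sigma_1$. Then $\bar x\in E$.

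The subgradient inequality for $\Phi$ at $(x_k,u_k)$, evaluated at $(\hat x_k,0)$, gives

$$g_{\hat y_k}(x_k,u_k)\le\langle p_k,\xi_k\rangle+\langle y_k-\hat y_k,u_k\rangle=o(t_k^2).$$

Because $\Sigma_2$ is polyhedral, $2\hat y_k-\bar y\in\Sigma_2$ for large $k$. Hence $g_{\bar y}\le g_{\bar y}+g_{2\hat y_k-\bar y}=2g_{\hat y_k}$. (A comparison of this kind is used in [11, Lemma 1].) Thus $g_{\bar y}(x_k,u_k)=o(t_k^2)$.

Fix any $x'\in\operatorname{ri}E$. Since $N_{\Sigma_1}(x')=N_{\Sigma_1}(\hat x_k)$, we have $d\in N_{\Sigma_1}(x')$. As $(\hat x_k)$ is bounded, there is $\lambda\in(0,1)$ such that $q_k=(x'-\lambda\hat x_k)/(1-\lambda)\in E$ for all $k$. Put

$$w_k=\lambda(x_k,u_k)+(1-\lambda)(q_k,0)=(x'+\lambda\xi_k,\ \lambda u_k).$$

By convexity, $g_{\bar y}(w_k)=o(t_k^2)$.

Let $w_k'$ minimize $g_{\bar y}+\frac12\|\cdot-w_k\|^2$, and write $w_k-w_k'=(e_k,e_k')$. Then $(e_k,e_k')\in\partial g_{\bar y}(w_k')$ and $\|(e_k,e_k')\|^2\le2g_{\bar y}(w_k)=o(t_k^2)$. By (10),

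$$(e_k,\ \lambda u_k-e_k')\in G(x'+\lambda\xi_k-e_k,\ \bar y+e_k').$$

So the nonzero normal vector $(\lambda d,0)$ belongs to $L(x',\bar y)$, and the ACQ fails at $(x',\bar y)$. Since $x'$ can be taken arbitrarily close to $\bar x$, statement 2 fails. $\square$

Both hypotheses of Theorem 4 are needed, even for semialgebraic operators.

*Example 3* (Non-polyhedral $\Sigma$) We construct two subdifferentials with the same zeros and the same cone $D(x)$ at every zero. One has a global error bound, while the other has no local error bound at one of its zeros.

Fix a unit vector $e\in\mathbb R^2$, and let

$$f_0(z)=\tfrac12\operatorname{dist}(z\mid\mathbb B)^2=\sup\big\{s(\langle w,z\rangle-1)-\tfrac12s^2\ \big|\ \|w\|=1,\ s\ge0\big\}.$$

Define $f_1$ by the same supremum, restricted to the pairs with $w=e$ or $s\le\|w-e\|^4$. Both functions are finite, convex and nonnegative, and both vanish exactly on $\Sigma=\mathbb B$. Clearly $\|\nabla f_0(z)\|=\operatorname{dist}(z\mid\Sigma)$.

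Near a unit vector $u\ne e$, the maximizing pair $w=z/\|z\|$, $s=(\|z\|-1)_+$ is admissible for $f_1$. So $f_1=f_0$ there. At $e$ we have

$$\tfrac12\langle e,\xi\rangle_+^2\le f_1(e+\xi)\le f_0(e+\xi)=\tfrac12\langle e,\xi\rangle_+^2+o(\|\xi\|^2).$$

Thus both functions $t^{-2}f_i(e+t\,\cdot)$ converge, as $t\downarrow0$, to the differentiable function $\frac12\langle e,\cdot\rangle_+^2$. Their subgradients converge to its gradient [25, Theorem 24.5]. Hence $\partial f_0$ and $\partial f_1$ have the same cones $D(x)$ at all $x\in\Sigma$, and both satisfy the ACQ everywhere.

Now let $u$ be a unit vector with $0<\theta:=\|u-e\|\le1/4$, and put $t=\theta^3$ and $z=(1+t)u$. Suppose that $\|z'-z\|\le t$ and that $\langle w,z'\rangle>1$ for a unit vector $w$. Then

$$\|w-u\|^2=2(1-\langle w,u\rangle)<4t\le\theta^2,$$

so $0<\|w-e\|<2\theta$. It follows that $0\le f_1\le32\theta^4t$ on $z+t\mathbb B$. Every subgradient of $f_1$ at $z$ therefore has norm at most $32\theta^4=32\theta\operatorname{dist}(z\mid\Sigma)$. Letting $\theta\downarrow0$ shows that $\alpha(e)=0$ for $\partial f_1$.

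*Example 4* (Polyhedral $\Sigma$, general $G$) Let $g(x,y)=|x|^3/y$ for $y>0$, let $g(0,0)=0$, and let $g=\infty$ elsewhere on $\mathbb R^2$. This function is closed, convex and positively homogeneous of degree two.

Let $G$ be the sum of $\partial g$ and the operator of Example 2 with $p=1$. It is maximal monotone because the two domains have a common interior point [26]. Explicitly, $G(0,0)=\partial g(0,0)=\{0\}\times\mathbb R_-$,

$$G(x,y)=\big(2xy+3x|x|/y,\ -x^2-|x|^3/y^2\big)\quad\text{for }y>0,$$

and $G$ is empty elsewhere. So $\Sigma=\{0\}\times\mathbb R_+$.

At $(0,y)$ with $y>0$ the derivative of $G$ is $\operatorname{diag}(2y,0)$, and the ACQ holds. Near the origin $G$ differs from $\partial g$ by a quadratic term, and the graph of $\partial g$ is a closed cone. Hence $L(0,0)=\arg\min g=\Sigma$, and the ACQ holds there too. However, $G(y^2,y)=(5y^3,-2y^4)$, while $\operatorname{dist}((y^2,y)\mid\Sigma)=y^2$. There is no error bound at the origin.

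### 3.3 Linear convergence without an error bound

A main use of (2) is to prove linear convergence, and error bounds are necessary for linear rates that are uniform in the starting point [21]. For an individual sequence the ACQ suffices, at boundary solutions as well as interior ones.

Consider a sequence $(z_k)$ for which there are $c>0$ and points $p_k$ and $v_k\in G(p_k)$ with

$$\|z_{k+1}-x\|^2\le\|z_k-x\|^2-c\big(\|v_k\|^2+\|p_k-z_k\|^2\big)\quad\text{for all }x\in\Sigma\text{ and all }k.\tag{12}$$

The proximal point method $z_{k+1}=J(z_k)$, where $J=(I+G)^{-1}$, satisfies (12) with $p_k=z_{k+1}$ and $v_k=z_k-z_{k+1}$. So does the iteration of an averaged nonexpansive mapping $Q$, with $G=I-Q$ and $p_k=z_k$.

The proof below uses the fact that a Fejér monotone sequence approaches its limit along normal directions. This was observed by Rockafellar [27] for the proximal point method and by Bauschke, Krishan Lal and Wang [6] in general.

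**Theorem 5** *A sequence satisfying (12) converges to some $\bar x\in\Sigma$. If the ACQ holds at $\bar x$, or more generally if $\nu(\bar x)>0$, then there is $\gamma<1$ such that $\|z_{k+1}-\bar x\|\le\gamma\|z_k-\bar x\|$ for all large $k$.*

*Proof* By (12), the sequence is bounded, $v_k\to0$ and $p_k-z_k\to0$. Since the graph of $G$ is closed, any cluster point $\bar x$ lies in $\Sigma$. The numbers $r_k=\|z_k-\bar x\|$ are then nonincreasing, so they tend to zero. We may assume that all of them are positive.

For $x\in\Sigma$, (12) gives $\|\bar x-x\|\le\|z_k-x\|$, that is,

$$2\langle z_k-\bar x,\ x-\bar x\rangle\le r_k^2.$$

So every cluster point of $(z_k-\bar x)/r_k$ is a unit vector in $N_\Sigma(\bar x)$.

If the conclusion fails, there is a subsequence along which $r_{k+1}/r_k\to1$ and $(z_k-\bar x)/r_k\to d$. Along it, (12) with $x=\bar x$ gives $v_k=o(r_k)$ and $p_k=\bar x+r_kd+o(r_k)$. Hence $d\in L(\bar x)\cap N_\Sigma(\bar x)$, which contradicts Part 3 of Lemma 2. $\square$

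In Examples 3 and 4, every proximal point sequence therefore converges linearly, although the error bound fails.

**Corollary 2** *Let $C_1,\dots,C_m\subset X$ be closed convex sets with nonempty intersection $\Sigma$. Let $\bar x$ be the limit of a cyclic projection sequence $z_{k+1}=P_{C_m}\cdots P_{C_1}z_k$. If*

$$T_\Sigma(\bar x)=T_{C_1}(\bar x)\cap\dots\cap T_{C_m}(\bar x),\tag{13}$$

*then the sequence converges linearly in the sense of Theorem 5.*

*Proof* Let $G=\sum_i(I-P_{C_i})$, the gradient of $\frac12\sum_i\operatorname{dist}(\cdot\mid C_i)^2$. By (9), $D(\bar x)$ is the graph of $d\mapsto\sum_iP_{N_{C_i}(\bar x)}d$. Taking the inner product with $d$ shows that $L(\bar x)$ is the right side of (13).

Let $s_1,\dots,s_m$ be the lengths of the $m$ steps from $z_k$ to $z_{k+1}$. Then $\|z_{k+1}-x\|^2\le\|z_k-x\|^2-\sum_js_j^2$ for $x\in\Sigma$. Also $\operatorname{dist}(z_k\mid C_i)\le\sum_js_j$ for each $i$, so $\|G(z_k)\|^2\le m^3\sum_js_j^2$. Thus (12) holds with $p_k=z_k$ and $c=m^{-3}$. $\square$

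Condition (13) is the conical hull intersection property at $\bar x$. The classical linear convergence theorem [3] assumes bounded linear regularity, which is strictly stronger than having (13) at every point of $\Sigma$ [4]. In exchange for the weaker hypothesis, the rate in Corollary 2 may depend on the sequence.

We end with a converse on $\operatorname{ri}\Sigma$ that involves no uniformity in the starting point. Its differentiability hypothesis holds whenever the graph of $G$ is semialgebraic, since $J$ is then semialgebraic and Lipschitz.

**Theorem 6** *Suppose that $J=(I+G)^{-1}$ is directionally differentiable at each point of $\operatorname{ri}\Sigma$, and let $x\in\operatorname{ri}\Sigma$.*

1. *If the ACQ holds at $x$, then every proximal point sequence starting near $x$ converges linearly.*
2. *If the ACQ fails at $x$, then every neighborhood of $x$ contains a nonempty open set of starting points for which $\operatorname{dist}(z_k\mid\Sigma)^{1/k}\to1$.*

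*Proof* 1. Balls centered at $x$ are invariant under $J$, so a sequence starting near $x$ has its limit in $\operatorname{ri}\Sigma$. Apply Theorems 3 and 5.

2. By Theorem 1, the cone $L=L(x)$ is the same at all points of $\operatorname{ri}\Sigma$, and by hypothesis it contains $M$ strictly. Put $J_x=J'(x;\cdot)$. This mapping is positively homogeneous and firmly nonexpansive. Since $J$ is Lipschitz, $J(x+\zeta)=x+J_x\zeta+o(\|\zeta\|)$. The graph of $G$ consists of the pairs $(Jz,z-Jz)$, so the fixed point set of $J_x$ is $L$. In particular, $L$ is a closed convex cone and $L+M=L$.

Let $y\in\Sigma$ be near $x$. Apply Lemma 1 with $\mu=1$, $\xi=J(x+B\zeta)-x$ and $v=B\zeta-\xi$. The inclusion in (5) says that $J(y+\zeta)=y+(\xi-e)/B$. Since $\langle v,\xi\rangle\le B^2\|\zeta\|^2$, we get

$$\Big\|J(y+\zeta)-y-\frac{J(x+B\zeta)-x}{B}\Big\|\le\sqrt{AB-1}\,\|\zeta\|.$$

We may take $A,B\to1$ as $y\to x$. By induction and the nonexpansiveness of $J$, for each fixed $N$,

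$$J^N(y+\zeta)=y+J_x^N\zeta+o(\|\zeta\|)\qquad\text{as }\zeta\to0\text{ and }y\to x\text{ in }\Sigma.\tag{14}$$

The iterates of $J_x$ converge to fixed points, so the continuous functions $\operatorname{dist}(J_x^N\,\cdot\mid L)$ decrease to zero pointwise. By Dini's theorem on the unit sphere, there is $N_x\geq 1$ such that

$$\operatorname{dist}(J_x^N\zeta\mid L)\le\|\zeta\|/32\quad\text{for all }\zeta\text{ and all }N\ge N_x.$$

Define the open set

$$W=\{z\mid 8\operatorname{dist}(z\mid\Sigma+L)<\operatorname{dist}(z\mid\operatorname{aff}\Sigma)\}.$$

It contains $x+td$ for all $t>0$ and $d\in L\setminus M$. Note that $\Sigma+L=y+L$ for every $y\in\Sigma$.

We claim that for each $N\ge N_x$ there is an open ball $U$ centered at $x$ such that

$$J^Nz\in W\quad\text{and}\quad\operatorname{dist}(J^Nz\mid\Sigma)\ge\tfrac12\operatorname{dist}(z\mid\Sigma)\qquad\text{for all }z\in W\cap U.\tag{15}$$

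For $z\in W$ near $x$, write $z=y+\zeta$ with $y\in\Sigma$ and $\zeta\in M^\perp$. Then $\|\zeta\|=\operatorname{dist}(z\mid\Sigma)>0$. The vector $\zeta$ lies within $\|\zeta\|/8$ of a fixed point of $J_x$, so $\|J_x^N\zeta-\zeta\|\le\|\zeta\|/4$. Choose $U$ so small that the remainder in (14) has norm at most $\|\zeta\|/64$. Then

$$\operatorname{dist}(J^Nz\mid\operatorname{aff}\Sigma)\ge\|\zeta\|/2,\qquad\operatorname{dist}(J^Nz\mid\Sigma+L)\le3\|\zeta\|/64,$$

which proves (15).

Now take $N=N_x$, and shrink $U$ so that $\Sigma\cap\operatorname{cl}U\subset\operatorname{ri}\Sigma$. Let $z_0\in W\cap U$. Since $J(U)\subset U$, (15) gives $z_{jN}\in W$ for all $j$. The sequence converges to some $\bar x\in\operatorname{ri}\Sigma$.

The set $W$ does not depend on the base point, so the claim also holds with $\bar x$ in place of $x$. For any multiple $N'$ of $N$ with $N'\ge N_{\bar x}$, it yields

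$$\operatorname{dist}(z_{(j+1)N'}\mid\Sigma)\ge\tfrac12\operatorname{dist}(z_{jN'}\mid\Sigma)>0\quad\text{for all large }j.$$

The distances $\operatorname{dist}(z_k\mid\Sigma)$ are nonincreasing, so $\liminf_k\operatorname{dist}(z_k\mid\Sigma)^{1/k}\ge2^{-1/N'}$. Letting $N'\to\infty$ completes the proof. $\square$
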